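\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\sf E}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fm}{\mathfrak{m}}

\begin{document}
\title{Invariant Matching with Nonlinear Mechanisms:\\ When Unlabeled Data Suffice under an Intervened Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the mechanism of a response changes in the test environment, its children carry a trace of the change. In linear structural causal models, the invariant matching property of Du and Xiang turns this trace into the optimal linear predictor without any test label. We determine how far this extends when the response is intervened nonparametrically and its children depend on it nonlinearly, with additive Gaussian noise. For all continuous child mechanisms, we find the minimax excess risk up to a subpolynomial factor and attain it by approximate matching. For piecewise polynomial mechanisms there are only two cases. Either the response is a polynomial in the noiseless signals of its children, and unlabeled data attain the supervised rate exponent, or no method attains any polynomial rate. The case is decided by the behavior of the mechanisms at \emph{complex} values of the response. A single child must be linear. For generic polynomial mechanisms of degree at least three, and for generic linear splines with at least three pieces, two children fail and three succeed.
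\end{abstract}

\begin{IEEEkeywords}
Distribution generalization, invariant matching, structural causal model, minimax rate, polynomial embedding
\end{IEEEkeywords}

\section{Introduction}
Suppose that a response $Y$ must be predicted from $X=(X_1,\dots,X_d)^\top$ in an environment where only $X$ is observed. Methods based on the invariance principle~\cite{peters,pfister} require that the assignment of $Y$ be left untouched. Du and Xiang~\cite{du22} asked what can replace this principle when
\[
Y=f_u(X_{\mathrm{PA}(Y)},\varepsilon_Y)
\]
changes with the environment $u$. They gave an answer for linear structural causal models (SCMs), extended in~\cite{du23}. If $Y$ has a child, the best linear predictor of $Y$ can be written, with invariant coefficients, in terms of $X$ and a regression of one predictor on others. That regression needs no labels. They call this the \emph{invariant matching property} (IMP). Related methods treat shift interventions~\cite{chenb}, Gaussian graphical models~\cite{javidian} and classification~\cite{goddard}.

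The nonlinear question has two parts. Which mechanisms admit a matching relation? When none exists, can some other method do as well? We answer both for children with additive Gaussian noise. Let $g(y)=(g_1(y),\dots,g_D(y))$ collect the effects of $Y=y$ on its $D$ children. Theorem~\ref{thm:rate} expresses the minimax excess risk through one approximation problem, namely how well $y$ is matched by a polynomial in $g(y)$ with small coefficients. Theorem~\ref{thm:dich} shows that, for piecewise polynomial $g$, a polynomial rate is possible only if the match is exact. For polynomial $g$, this means that $g$ embeds the complex line in $\C^D$. Curves in the plane typically cross themselves and curves in three dimensions do not, so a third child changes the rate (Corollary~\ref{cor:three}). Theorem~\ref{thm:const} computes the slow rate from the position of the crossings. The obstruction is statistical: it occurs in models where the test distribution is fully identified.

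Several tools are borrowed. Expressing posterior moments through the marginal density goes back to Tweedie's formula~\cite{robbins} and is developed in~\cite{raphan,torres}. For one linear child and no parents, our problem is Gaussian empirical Bayes, where the rates are nearly parametric~\cite{jiang,chenwu}. The closest statistical work is~\cite{kang}, which studies posterior means of functions of a scalar parameter and links their difficulty to polynomial approximation. Hermite estimators with moment-matching lower bounds appear in~\cite{cailow}, and the duality between estimators and two-point bounds is from~\cite{donoho,pw}. The algebra of polynomial embeddings is classical~\cite{am,suzuki}. To our knowledge, the rate formula for several nonlinear children, the dichotomy and the role of complex crossings are new.

\section{Background and Problem Formulation}
Label the children of $Y$ as $X_1,\dots,X_D$, and write $Z=X_{\mathrm{PA}(Y)}$. In environment $u$, the variables follow an acyclic SCM with independent noises in which
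\begin{equation}\label{eq:scm}
\mathcal{S}^u:\ \begin{cases}
Y=f_u(Z,\varepsilon_Y)\in I\triangleq[-1,1],\\
X_c=h_c(X_{\mathrm{PA}(c)\setminus Y})+\sigma_c\{g_c(Y)+\xi_c\}, & c=1,\dots,D.
\end{cases}
\end{equation}
All other predictors have arbitrary mechanisms, which may also depend on $u$. The children may be parents of one another. Their equations include those of causal additive models~\cite{cam}, and linear $g_c,h_c$ give the children of~\cite{du22}.

\begin{assumption}\label{as:1}
The triples $(g_c,h_c,\sigma_c)$ do not depend on $u$, $\sigma_c>0$, $\xi_c\sim\mathcal N(0,1)$, and $g:I\to\R^D$ is continuous. Moving a constant into $h_c$, we take $g(0)=0$.
\end{assumption}

The graph and the invariant triples are what the training environments supply. We treat them as known, which only strengthens the lower bounds. Corollary~\ref{cor:train} allows estimated triples. The residuals $R_c=(X_c-h_c(X_{\mathrm{PA}(c)\setminus Y}))/\sigma_c$ are then observable, and
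\begin{equation}\label{eq:red}
R=g(Y)+\xi,\qquad \xi\sim\mathcal N(0,I_D)\ \text{independent of }(Y,Z).
\end{equation}
The vector $X$ is a function of $R$, the non-descendants of $Y$, and the noises of the descendants that are not children. Hence $\E[Y|X]=b(R,Z)$, where $b(r,z)\triangleq\E[Y|R=r,Z=z]$. Moreover, the law of $X$ given $(R,Z)$ does not involve the mechanism of $Y$.

Let $G_z$ be the law of $Y$ given $Z=z$ in the test environment. We allow every test environment in which $Z\in[0,1]^q$ and
\begin{equation}\label{eq:class}
\|G_z-G_{z'}\|_{\rm TV}\le|z-z'|^\beta ,
\end{equation}
where $0<\beta\le1$ and $q\ge0$ are fixed. The test mechanism of $Y$ need not resemble any training mechanism. Given $m$ i.i.d.\ test samples of $X$, define the minimax excess risk
\[
\cE_m\triangleq\inf_{\hat Y}\ \sup\ \E\big(\hat Y(X)-\E[Y|X]\big)^2 ,
\]
where $X$ is a fresh test point and the supremum is over these environments. Let $\cE_m^{\rm lab}$ be the same quantity when the $m$ samples include $Y$. Put
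\[
\kappa\triangleq\frac{2\beta}{2\beta+q},\qquad \rho\triangleq\max\Big\{1,\sup_I|g|\Big\}.
\]
Constants $c,C>0$ and $o(1)$ terms may depend on $g,q,\beta$, but not on the test environment. All bounds are for large $m$.

\begin{remark}
If $g$ is injective on $I$, deconvolution in~\eqref{eq:red} identifies $G_z$, and with it $\E[Y|X]$. Identification therefore cannot separate the cases below.
\end{remark}

\section{Nonlinear Invariant Matching}
Let $f(r|z)$ be the test density of $R$ given $Z=z$. Our label-free feature is
\[
s(r,z)\triangleq r+\nabla_r\log f(r|z)=\E[g(Y)|R=r,Z=z].
\]
In a jointly Gaussian model, each partial derivative of the log-density is a rescaled residual from regressing one variable on the others. So $s$ is a nonlinear counterpart of the features in~\cite{du22}.

\subsection{An Example with Three Children}
\begin{example}\label{ex}
Let $g_1=y^3+y$, $g_2=y^2$ and $g_3=y^5$. Then $y=g_1+g_3-g_1g_2$. The posterior covariance of $g_1(Y)$ and $g_2(Y)$ is $\partial s_1/\partial r_2$, so in every environment
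\[
\E[Y|X]=s_1+s_3-s_1s_2-\partial s_1/\partial r_2 .
\]
Now remove the third child. Since $g_1$ is strictly increasing, the test distribution is still identified. However, $(g_1,g_2)$ takes the same value $(0,-1)$ at $y=i$ and $y=-i$, so no polynomial in $g_1,g_2$ equals $y$. The response never takes these two values, yet they determine the rate. For $q=0$, the results below give
\[
\cE_m=m^{-1+o(1)}\ \text{ with three children},\qquad
\cE_m=\exp\Big\{-\big(6\log(1+\sqrt2)+o(1)\big)\frac{\log m}{\log\log m}\Big\}\ \text{ with the first two}.
\]
The other two pairs of children also admit no polynomial rate.
\end{example}

\subsection{Exact and Approximate Matching}
We say that $g$ has the \emph{nonlinear IMP} if there are an integer $k$ and a function $\Phi$ such that, in every test environment and for all $(r,z)$,
\[
b(r,z)=\Phi\big(r,(\partial_r^\alpha s(r,z))_{|\alpha|<k}\big).
\]
No form is imposed on $\Phi$. It turns out that it can always be taken to be a polynomial.

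\begin{lemma}\label{lem:imp}
The nonlinear IMP holds if and only if $y=P(g(y))$ on $I$ for some polynomial $P$. In that case $b=P(s+\partial_r)1$, where $s_c$ acts by multiplication and $1$ is the constant function.
\end{lemma}

To measure approximate matching, let $H_\alpha$ be the multivariate (probabilists') Hermite polynomials. For $P(\theta)=\sum_\alpha p_\alpha\theta^\alpha$, put
\[
H[P]\triangleq\sum_\alpha p_\alpha H_\alpha,\qquad \|P\|^2\triangleq\sum_\alpha p_\alpha^2\,\alpha! .
\]
Then $\E H[P](\theta+\xi)=P(\theta)$ and $\E H[P](\xi)^2=\|P\|^2$. The \emph{matching modulus} is
\begin{equation}\label{eq:omega}
\omega(n)\triangleq\inf_P\Big\{\sup_{y\in I}|y-P(g(y))|+\frac{\|P\|}{\sqrt n}\Big\},\qquad n\ge1 .
\end{equation}
It depends only on the invariant mechanisms. The next theorem shows that it determines what any method can achieve.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{as:1}, $\cE_m^{\rm lab}=m^{-\kappa+o(1)}$ and
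\begin{equation}\label{eq:main}
c\,\Psi(m)\le\cE_m\le m^{o(1)}\Psi(m),\qquad \Psi(m)\triangleq\sup_{1\le n\le m}\Big(\frac nm\Big)^{\kappa}\omega(n)^2 .
\end{equation}
More precisely, uniformly in $1\le n_0\le m$, Algorithm~\ref{alg} has excess risk at most
\begin{equation}\label{eq:upper}
C\omega(n_0)^2+m^{o(1)}\sup_{1\le n\le n_0}(n/m)^\kappa\omega(n)^2 .
\end{equation}
\end{theorem}

For instance, if $\omega(n)^2=n^{-\lambda+o(1)}$, then $\cE_m=m^{-\min\{\kappa,\lambda\}+o(1)}$.

\subsection{Characterization of the Mechanisms}
Call $g$ \emph{piecewise polynomial} if $I$ is a union of nondegenerate intervals $I_1,\dots,I_L$ on which $g$ agrees with polynomial maps $g^{(1)},\dots,g^{(L)}$. This covers splines and ReLU networks. We extend each piece to a map $\C\to\C^D$.

\begin{theorem}\label{thm:dich}
Let $g$ be continuous and piecewise polynomial. The following are equivalent.
\begin{enumerate}
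\item[(a)] The nonlinear IMP holds, that is, $y=P(g(y))$ on $I$ for a polynomial $P$.
\item[(b)] For each $a\in\C^D$ there is a function $F$, holomorphic near $a$, such that $F(g^{(j)}(t))=t$ for every $j$ and all $t\in\C$ near any solution of $g^{(j)}(t)=a$.
\item[(c)] $\cE_m=m^{-\kappa+o(1)}$, as with labeled test data.
\item[(d)] For some $\epsilon>0$, $\cE_m\le m^{-\epsilon}$ for infinitely many $m$.
\end{enumerate}
If they fail, then $\cE_m\ge\exp(-C\log m/\log\log m)$.
\end{theorem}

When $g$ is a single polynomial map, define the divided difference
\[
\delta g(t,t')\triangleq\frac{g(t)-g(t')}{t-t'},\qquad \delta g(t,t)\triangleq g'(t).
\]
Condition (b) then says that $\delta g$ has no zero in $\C^2$: the complex curve has no crossing and its velocity never vanishes. This imposes $D$ equations on two unknowns, which explains the threshold below.

\begin{corollary}\label{cor:three}
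In the setting of Theorem~\ref{thm:dich}:
\begin{enumerate}
\item[(i)] If $D=1$, then (a)--(d) hold if and only if $g$ is affine and nonconstant.
\item[(ii)] If $D=2$ and $g_1,g_2$ are nonconstant polynomials, then (a)--(d) hold if and only if repeatedly subtracting from one component a polynomial in the other can produce a component of degree one. In particular, one of $\deg g_1,\deg g_2$ must divide the other.
\item[(iii)] Let the $g_c$ range over the polynomials of degree at most $\ell$, where $\ell\ge3$, or over the continuous linear splines with $L\ge3$ prescribed pieces. For Lebesgue-almost all coefficients, (a)--(d) hold if and only if $D\ge3$.
\end{enumerate}
\end{corollary}

The lower bound in Theorem~\ref{thm:dich} is attained, and the constant can be computed. Let $V(t)\triangleq\log|t+\sqrt{t^2-1}|$, with the branch for which $V\ge0$. Its level sets are the ellipses with foci $\pm1$.

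\begin{theorem}\label{thm:const}
Let $g$ be a polynomial map with $\ell=\max_c\deg g_c$. Suppose that the zero set of $\delta g$ in $\C^2$ is finite and nonempty, and let
\[
v\triangleq\min\big\{\max(V(t),V(t')):\ \delta g(t,t')=0\big\}.
\]
Then, for all $q$ and $\beta$,
\[
\cE_m=\exp\Big\{-(2\ell v+o(1))\frac{\log m}{\log\log m}\Big\}.
\]
\end{theorem}

For the first two children of Example~\ref{ex}, the zeros are $\pm(i,-i)$, $\ell=3$, and $v=\log(1+\sqrt2)$.

\begin{remark}
Theorem~\ref{thm:rate} holds for all continuous $g$, but Theorem~\ref{thm:dich} needs its algebraic hypothesis. For $g(y)=\log(1+y/2)$ we have $y=2e^{g(y)}-2$. The Taylor polynomials of $e^\theta$ have bounded norms, so $\omega(n)\le C/\sqrt n$, although (a) fails.
\end{remark}

\section{Algorithm}
For a function $\psi$ on $I$, define
\begin{equation}\label{eq:A}
A_\psi(r,z)\triangleq\int\psi(y)\,e^{r^\top g(y)-|g(y)|^2/2}\,G_z(dy)=\sum_\alpha\frac{H_\alpha(r)}{\alpha!}\int\psi\,g^\alpha\,dG_z .
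\end{equation}
By Bayes' rule, $\E[\psi(Y)|R=r,Z=z]=A_\psi/A_1$. If $\psi=Q\circ g$ for a polynomial $Q$, the coefficients in~\eqref{eq:A} are
\[
\mu_{Q,\alpha}(z)\triangleq\int (Q\circ g)\,g^\alpha\,dG_z=\E\big[H[\theta^\alpha Q](R)\,\big|\,Z=z\big].
\]
Each is a regression among the predictors, so it can be fitted on unlabeled data.

Let $N=\lceil4\log m/\log\log m\rceil$. Let $S$ be the centered ball of radius $3\sqrt{\log m}$ in $\R^D$, and let $\pi$ be the projection onto $S$. Put $\tau=\exp(-3\rho\sqrt{\log m}-\rho^2/2)$, so that $A_1\ge\tau$ for $r\in S$. A \emph{histogram regression with $K$ bins per axis} averages the responses over each of the $K^q$ equal subcubes of $[0,1]^q$, and returns $0$ on empty ones.

\begin{algorithm}[H]
\caption{Prediction by Polynomial Matching}\label{alg}
\begin{algorithmic}
\Procedure{Match the Invariant Mechanisms}{}
\For{$j=0,\dots,J\triangleq\lfloor\log_2n_0\rfloor$}
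\State Let $P_j$ minimize the objective in~\eqref{eq:omega}, with $n=2^j$, over polynomials of degree at most $N$
\State Set $Q_j=P_j-P_{j-1}$, where $P_{-1}=0$, and $K_j=\lceil(m/2^j)^{1/(2\beta+q)}\rceil$
\EndFor
\EndProcedure
\Procedure{Fit the Features on Unlabeled Test Data}{}
\For{$(Q,K)\in\{(1,K_0),(Q_0,K_0),\dots,(Q_J,K_J)\}$}
\State For $|\alpha|\le N$, let $\hat\mu_{Q,\alpha}$ be the histogram regression of $H[\theta^\alpha Q](\pi R)$ on $Z$ with $K$ bins per axis
\State Set $\hat A_Q(r,z)=\sum_{|\alpha|\le N}\hat\mu_{Q,\alpha}(z)H_\alpha(r)/\alpha!$
\EndFor
\EndProcedure
\State Output $\sum_j\hat A_{Q_j}(\pi R,Z)\big/\max\{\hat A_1(\pi R,Z),\tau\}$, clipped to $[-1,1]$
\end{algorithmic}
\end{algorithm}

For fixed $D$, the first procedure solves convex problems in polylogarithmically many variables. Under the nonlinear IMP a single polynomial suffices, and it can be learned from training data.

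\begin{corollary}\label{cor:train}
Suppose that $y=P(g(y))$ with $\deg P\le k$ and $\|P\|\le B$. Let estimates of the invariant mechanisms, independent of the test data, give a curve $\hat g$ and residuals $\hat R$ with $\sup_I|\hat g-g|\le\eta\le1$ and $\E|\hat R-R|^2\le\eta^2$ in the test environment. Let $\hat P$ minimize $\sup_I|y-\hat P(\hat g(y))|$ subject to $\deg\hat P\le k$ and $\|\hat P\|\le B$. Run Algorithm~\ref{alg} with $J=0$, $Q_0=\hat P$, $\hat R$ in place of $R$, and $1+\sup_I|\hat g|$ in place of $\rho$. Its excess risk is at most $m^{o(1)}(m^{-\kappa}+\eta^2)$.
\end{corollary}

\section{Discussion}
Within model~\eqref{eq:scm}, matching is a complete approach to an intervened response: no other use of unlabeled data improves its rate exponent. The results assume a bounded response, a known graph, and children whose noise is Gaussian and whose dependence on $Y$ is additively separated from their other parents. They are asymptotic, and the constants can be large when the curve nearly crosses itself. We have not evaluated $\omega$ for general transcendental mechanisms, such as sigmoid networks.

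\appendices
\section{Proof of Lemma~\ref{lem:imp}}
Let $\varphi$ be the standard normal density on $\R^D$. Since $f(r|z)=\varphi(r)A_1(r,z)$, we have $s=\nabla_r\log A_1$. Thus $(s_c+\partial_c)w=\partial_c(A_1w)/A_1$ for smooth $w$, and
\[
(s+\partial_r)^\alpha1=\partial_r^\alpha A_1/A_1=A_{g^\alpha}/A_1=\E[g(Y)^\alpha|R=r,Z=z].
\]
If $y=P(g(y))$, this gives $b=P(s+\partial_r)1$.

Conversely, suppose that no such $P$ exists, and fix $k$ and $r$. The function $y$ is outside the span of $\{g^\alpha:|\alpha|\le k\}$. So some finitely supported signed measure on $I$ annihilates this span but not $y$. Its normalized positive and negative parts $\nu_\pm$ have the same moments of $g$ up to order $k$, and different means. Take $G_z(dy)\propto\nu_\pm(dy)/\varphi(r-g(y))$ for all $z$. The posteriors at $r$ are $\nu_\pm$. The derivatives $\partial_r^\alpha s$ with $|\alpha|<k$ are posterior cumulants of $g(Y)$ of order at most $k$, so they coincide in the two environments. The values of $b$ differ, and no $\Phi$ exists.\qed

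\section{Upper Bounds in Theorem~\ref{thm:rate} and Proof of Corollary~\ref{cor:train}}
\emph{Step 0: the modulus.} Clearly $\omega\le1$, $\omega(n)$ is nonincreasing, and $\sqrt n\,\omega(n)$ is nondecreasing. By Cauchy--Schwarz, $|P(\theta)|\le\|P\|e^{|\theta|^2/2}$. Taking $y=1$ in~\eqref{eq:omega} then gives $\omega(n)\ge c/\sqrt n$. In the same way, deleting the terms of $P$ of degree above $k$ does not increase $\|P\|$, and changes $P\circ g$ by at most
\begin{equation}\label{eq:trunc}
\|P\|\Big(\sum_{i>k}\rho^{2i}/i!\Big)^{1/2}.
\end{equation}
Note that $C^N=m^{o(1)}$ for every fixed $C$, while $N!=m^{4+o(1)}$. So for $k=N$ and $n\le m$, \eqref{eq:trunc} is at most $\|P\|/\sqrt n$. Writing $\omega_j=\omega(2^j)$, the objective value of $P_j$ is therefore at most $2\omega_j$. Using $\omega_{j-1}\le\sqrt2\,\omega_j$ and $\omega_0\ge c$, we get
\begin{equation}\label{eq:Q}
\sup_I|Q_j\circ g|\le C\omega_j,\qquad\|Q_j\|\le C2^{j/2}\omega_j,\qquad\sup_I|y-P_J\circ g|\le C\omega(n_0).
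\end{equation}
The polynomial $Q=1$ satisfies the first two bounds with $j=0$, and is treated along with $Q_0$.

\emph{Step 1: Hermite bounds.} Let $t=1/\log\log m$. Mehler's formula gives, uniformly for $r\in S$,
\begin{equation}\label{eq:mehler}
\sum_\alpha t^{|\alpha|}\frac{H_\alpha(r)^2}{\alpha!}=(1-t^2)^{-D/2}e^{t|r|^2/(1+t)}=m^{o(1)}.
\end{equation}
Since $t^{-2N}=m^{o(1)}$, Cauchy--Schwarz yields
\begin{equation}\label{eq:sup}
\sup_S|H[U]|\le m^{o(1)}\|U\|\qquad\text{whenever }\deg U\le2N .
\end{equation}
For $|\theta|\le\rho$ we have $\mathsf P(\theta+\xi\notin S)\le m^{-9/2+o(1)}$. A change of measure and Cauchy--Schwarz give
\[
\E\big[|H[U](\theta+\xi)|\,1\{\theta+\xi\notin S\}\big]\le\|U\|\,e^{|\theta|^2/2}\,\mathsf P(2\theta+\xi\notin S)^{1/2}.
\]
Together with~\eqref{eq:sup}, these bounds show that
\begin{equation}\label{eq:bias}
\big|\E H[U](\pi(\theta+\xi))-U(\theta)\big|\le\|U\|/m^2 .
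\end{equation}
Finally, $(\alpha+\alpha')!\le2^{|\alpha|+|\alpha'|}\alpha!\,\alpha'!$. Hence $\|\theta^\alpha Q\|\le2^N\sqrt{\alpha!}\,\|Q\|$ when $|\alpha|\le N$ and $\deg Q\le N$.

\emph{Step 2: the regressions.} Suppose that $|T|\le M$, and that $\E[T|Z=z]$ is uniformly within $\delta$ of a function $\mu$ with $|\mu(z)-\mu(z')|\le a|z-z'|^\beta$. For any law of $Z$, the histogram regression satisfies
\begin{equation}\label{eq:hist}
\E(\hat\mu(Z)-\mu(Z))^2\le C\big(a^2K^{-2\beta}+\delta^2+M^2K^q/m\big).
\end{equation}
Indeed, if a cell has mass $p$ and holds $m'$ samples, then $p\,\E[1\{m'>0\}/m']\le2/m$ and $p\,\mathsf P(m'=0)\le1/m$; see~\cite[Ch.~4]{gyorfi}.

Apply~\eqref{eq:hist} to $T=H[\theta^\alpha Q_j](\pi R)/\sqrt{\alpha!}$ and $\mu=\mu_{Q_j,\alpha}/\sqrt{\alpha!}$. By~\eqref{eq:Q} and Step 1, we may take $M=m^{o(1)}2^{j/2}\omega_j$ and $\delta=M/m^2$. By~\eqref{eq:class} and~\eqref{eq:Q}, we may take $a=C\omega_j$, because $\rho^{|\alpha|}/\sqrt{\alpha!}$ is bounded. With $K=K_j$,
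\begin{equation}\label{eq:mod}
\E\big(\hat\mu_{Q_j,\alpha}(Z)-\mu_{Q_j,\alpha}(Z)\big)^2/\alpha!\le m^{o(1)}(2^j/m)^\kappa\omega_j^2 .
\end{equation}

\emph{Step 3: the predictor.} By Cauchy--Schwarz and~\eqref{eq:mehler}, for $r\in S$ the terms with $|\alpha|>N$ in the series~\eqref{eq:A} for $A_{Q_j\circ g}$ sum to at most
\[
m^{o(1)}\Big(\sum_{i>N}\frac{(D\rho^2/t)^i}{i!}\Big)^{1/2}=m^{-2+o(1)}
\]
in absolute value. There are at most $(N+1)^D$ other terms, and each satisfies $|H_\alpha(r)|/\sqrt{\alpha!}\le m^{o(1)}$. Since $(2^j/m)^\kappa\omega_j^2\ge c/m$, \eqref{eq:mod} gives
\[
\E\sup_{r\in S}\big|\hat A_{Q_j}(r,Z)-A_{Q_j\circ g}(r,Z)\big|^2\le m^{o(1)}(2^j/m)^\kappa\omega_j^2 .
\]
Write $\hat A=\sum_j\hat A_{Q_j}$ and $A=A_{P_J\circ g}$. On $S$ we have $A_1\ge\tau=m^{-o(1)}$, and $|A/A_1-b|\le C\omega(n_0)$ by~\eqref{eq:Q}. In particular $|A/A_1|\le C$, so
\[
\Big|\frac{\hat A}{\max\{\hat A_1,\tau\}}-b\Big|\le C\omega(n_0)+\frac{|\hat A-A|+C|\hat A_1-A_1|}{\tau}\qquad\text{on }S .
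\]
Clipping does not increase the error, $J\le\log_2m$, and $\mathsf P(R\notin S)\le m^{-4}$. This proves~\eqref{eq:upper}. Taking $n_0=m$ gives the upper bound in~\eqref{eq:main}.

With labels, regress $Yg(Y)^\alpha$ and $g(Y)^\alpha$ on $Z$ with $K_0$ bins per axis. After division by $\sqrt{\alpha!}$, \eqref{eq:hist} applies with $a,M\le C$ and $\delta=0$. Step 3, applied to $A_y/A_1=b$, gives $\cE_m^{\rm lab}\le m^{-\kappa+o(1)}$.\qed

\emph{Proof of Corollary~\ref{cor:train}.} Polynomials of degree at most $k$ and norm at most $B$ are uniformly Lipschitz on bounded sets. Comparing $\hat P$ with $P$ gives $\sup_I|y-\hat P\circ g|\le C\eta$. With the true residuals, Steps 1--3 therefore give the bound $C\eta^2+m^{-\kappa+o(1)}$, uniformly over the evaluation point $r\in S$.

Next, $\partial_cH[U]=H[\partial_cU]$ and $\|\partial_cU\|\le\sqrt{\deg U}\,\|U\|$. By~\eqref{eq:sup}, each response $T$ in Step 2 is $m^{o(1)}$-Lipschitz in $R$. Replacing $T$ by $\hat T$ changes a histogram regression by at most $\E(\hat T-T)^2\le m^{o(1)}\eta^2$ in mean square, by Jensen's inequality in each cell. Finally, $\partial_cb$ is the posterior covariance of $Y$ and $g_c(Y)$, which is bounded. So evaluating at $\pi\hat R$ instead of $\pi R$ adds at most $C\eta^2$.\qed

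\section{Lower Bounds in Theorem~\ref{thm:rate}}
Fix the mechanisms of the non-children, with $Z$ uniform on $[0,1]^q$. The law of $X$ given $(R,Z)$ is then common to all hypotheses, so it suffices to consider procedures based on $(R,Z)$. For a signed measure $\Delta$ on $I$, write $f_\Delta(r)=\int\varphi(r-g(y))\,\Delta(dy)$.

\emph{Step 1: a reduction.} Let $G^0$ be a law on $I$, and let $\Delta(I)=0$ and $|\Delta|\le G^0/2$. For $|\lambda|\le1$, put $G^\lambda=G^0+\lambda\Delta$. Let $f_\lambda$ and $b_\lambda$ be the density of $R$ and the posterior mean under $G^\lambda$, so that $f_0/2\le f_\lambda\le3f_0/2$. Suppose that, for some $1\le n\le m$ and $a>0$,
\begin{equation}\label{eq:two}
\int f_\Delta^2/f_0\le1/n,\qquad\int(b_\lambda-b_{-\lambda})^2f_\lambda\ge a^2\lambda^2\quad(0\le\lambda\le1).
\end{equation}
We claim that $\cE_m\ge ca^2(n/m)^\kappa$.

Let $K=\lceil(m/n)^{1/(2\beta+q)}\rceil$ and $\lambda=c_0K^{-\beta}$. On each of the $K^q$ cells, take a $CK$-Lipschitz bump with values in $[0,1]$. It vanishes on the boundary and equals $1$ on the central cube of half the side. (For $q=0$ there is one cell and the bump is $1$.) Given one sign per cell, let $\lambda(z)$ be $\lambda$ times the signed bump, and set $G_z=G^{\lambda(z)}$. Then~\eqref{eq:class} holds if $c_0$ is small.

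Flipping one sign changes the law of one sample by $\chi^2$-divergence at most $C\lambda^2K^{-q}/n\le Cc_0^2/m$. On the central cube of that cell, it changes the posterior mean by at least $ca^2\lambda^2K^{-q}$ in squared $L^2(f_0\,dr\,dz)$ distance. Assouad's lemma~\cite[Thm.~2.12]{tsybakov} gives $\cE_m\ge ca^2\lambda^2$, which proves the claim.

\emph{Step 2: the supervised bound.} Take $G^0=(\delta_0+\delta_1)/2$, $\Delta=(\delta_1-\delta_0)/4$ and $n=1$. Direct computation gives
\[
b_\lambda-b_{-\lambda}=\frac\lambda2\,\frac{\varphi(r)\,\varphi(r-g(1))}{f_\lambda f_{-\lambda}},
\]
so~\eqref{eq:two} holds with $a=c$. The $\chi^2$ bound in Step 1 also holds when $Y$ is observed, because $|\Delta|\le G^0/2$. Hence $\cE_m\ge\cE_m^{\rm lab}\ge cm^{-\kappa}$.

\emph{Step 3: duality.} Fix $n\le m$. If $\omega(n)<2/\sqrt n$, then $(n/m)^\kappa\omega(n)^2\le4m^{-\kappa}$, and Step 2 suffices. So assume that $\omega(n)\ge2/\sqrt n$.

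The map $\psi\mapsto\inf_P\{\|\psi-P\circ g\|_\infty+\|P\|/\sqrt n\}$ is a seminorm on $C(I)$, bounded by $\|\psi\|_\infty$. By the Hahn--Banach theorem, there is a signed measure $\nu$ of total variation at most $1$ with
\[
\int y\,d\nu=\omega(n),\qquad\Big|\int P\circ g\,d\nu\Big|\le\|P\|/\sqrt n\quad\text{for all }P.
\]
Replace $\nu$ by $\nu-\nu(I)\delta_0$. Since $g(0)=0$, this sets the total mass to zero and preserves $\int y\,d\nu$ and the moments of $g$ of positive order. The total variation is now at most $2$. By the expansion in~\eqref{eq:A} and orthogonality,
\[
\int\frac{f_\nu^2}{\varphi}=\sum_\alpha\frac1{\alpha!}\Big(\int g^\alpha d\nu\Big)^2\le\frac1n .
\]
In particular $\int|f_\nu|\le n^{-1/2}$.

Put $\Delta=\nu/8$ and $G^0=|\nu|/4+(1-|\nu|(I)/4)\delta_0$. Then $|\Delta|\le G^0/2$ and $f_0\ge\varphi/2$, which gives the first part of~\eqref{eq:two}. Since $|b_{-\lambda}|\le1$,
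\[
\int(b_\lambda-b_{-\lambda})f_\lambda=2\lambda\int y\,d\Delta-2\lambda\int b_{-\lambda}f_\Delta\ge\frac\lambda4\big(\omega(n)-n^{-1/2}\big)\ge\frac{\lambda\,\omega(n)}8 .
\]
By Jensen's inequality, the second part of~\eqref{eq:two} holds with $a=\omega(n)/8$. Step 1 now gives $\cE_m\ge c(n/m)^\kappa\omega(n)^2$.\qed

\section{Proofs of Theorem~\ref{thm:dich} and Corollary~\ref{cor:three}}\label{app:alg}
Let $e_k\triangleq\inf_{\deg P\le k}\sup_I|y-P\circ g|$. Fix $\epsilon>0$ and take $k=\lceil(1+\epsilon)\log m/\log\log m\rceil$. Then~\eqref{eq:trunc} is at most $\|P\|/\sqrt m$, so $\omega(m)\ge e_k$. By Theorem~\ref{thm:rate},
\begin{equation}\label{eq:ek}
\cE_m\ge c\,e_k^2 .
\end{equation}
We use Bernstein's inequality~\cite{devore}: a polynomial $w$ of degree at most $k$ satisfies
\begin{equation}\label{eq:bern}
|w(t)|\le e^{kV(t)}\sup_I|w|\qquad(t\in\C).
\end{equation}

\emph{Proof of Theorem~\ref{thm:dich}.} If (a) holds, then $\omega(n)\le\|P\|/\sqrt n$, and Theorem~\ref{thm:rate} gives (c), hence (d). Also (b) holds with $F=P$. It remains to show that if (a) fails, then (b) fails and $e_k\ge C^{-k}$ for $k\ge1$. The stated lower bound, and the failure of (d), then follow from~\eqref{eq:ek}.

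If some piece is constant, then (b) fails and $e_k$ is at least half the length of that piece. So assume that no piece is constant. Let $\mathcal A=\C[\theta_1,\dots,\theta_D]$ act on $\mathcal B=\C[t]^L$ through the ring homomorphism $P\mapsto(P\circ g^{(j)})_j$, and let $\bar{\mathcal A}\subseteq\mathcal B$ be its image. Each piece has a nonconstant coordinate, so $\mathcal B$ is a finitely generated $\mathcal A$-module. So is $\mathcal M=\mathcal B/\bar{\mathcal A}$.

Let $\mathbf t=(t,\dots,t)\in\mathcal B$. Taking real parts of coefficients shows that (a) is equivalent to $\mathbf t\in\bar{\mathcal A}$. Thus the class of $\mathbf t$ in $\mathcal M$ is nonzero. Its annihilator lies in the maximal ideal $\fm_a$ of some point $a\in\C^D$. By Krull's intersection theorem~\cite[Thm.~10.17]{atiyah}, every element of $\bigcap_i\fm_a^i\mathcal M$ is annihilated by an element of $1+\fm_a$. Hence, for some $i$,
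\begin{equation}\label{eq:local}
\mathbf t\notin\bar{\mathcal A}+\fm_a^i\mathcal B .
\end{equation}
The $j$th component of $\fm_a^i\mathcal B$ is the ideal generated by $p_{a,j}^i$, where
\[
p_{a,j}\triangleq\gcd\nolimits_c\big(g_c^{(j)}(t)-a_c\big)\ne0 .
\]

Suppose that $F$ as in (b) existed at $a$, and let $P$ be its Taylor polynomial of degree $i-1$. Then $t-P(g^{(j)}(t))=(F-P)(g^{(j)}(t))$ would vanish at each root of $p_{a,j}$ to at least $i$ times the multiplicity of that root. It would be divisible by $p_{a,j}^i$, contradicting~\eqref{eq:local}. So (b) fails.

By~\eqref{eq:local}, some linear functional $\Lambda$ on $\mathcal B$ vanishes on $\bar{\mathcal A}+\fm_a^i\mathcal B$ and has $\Lambda(\mathbf t)=1$. It factors through $\mathcal B/\fm_a^i\mathcal B$. It is therefore a fixed finite combination of values and derivatives of the components at the roots of the $p_{a,j}$. If $\deg P\le k$, the components $w_j=t-P\circ g^{(j)}$ have degree at most $Ck$. Inequality~\eqref{eq:bern}, rescaled to $I_j$, and Cauchy's estimates give
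\[
1=\Lambda\big((w_j)_j\big)\le C^k\max_j\sup_{I_j}|w_j| .
\]
Hence $e_k\ge C^{-k}$.\qed

\emph{Proof of Corollary~\ref{cor:three}.} (i) The identity $P(g^{(j)}(t))=t$ forces $\deg P=1$, and then $g=P^{-1}$ on all of $I$. The converse is clear.

(ii) The subtraction steps preserve the algebra $\R[g_1,g_2]$, which gives sufficiency. For necessity we use the Abhyankar--Moh--Suzuki theorem~\cite{am,suzuki}: if nonconstant polynomials $g_1,g_2$ generate $\C[t]$, then one of their degrees divides the other. While both degrees are at least two, we can thus cancel the leading term of the component of larger degree, which lowers the sum of the degrees. The process ends with a component of degree one or a constant component. In the latter case (i) applies to the other component.

(iii) The case $D=1$ follows from (i). Consider polynomials. If $D=2$, for almost all coefficients one subtraction gives degrees $\ell$ and $\ell-1$, and neither divides the other. Let $D\ge3$. For fixed $(t,t')$, the equations $\delta g(t,t')=0$ are $D$ independent linear conditions on the coefficients, since $\delta g_c$ contains the linear coefficient of $g_c$ with weight one. As $(t,t')$ ranges over $\C^2$, the complex solutions lie in an algebraic set of codimension at least $D-2\ge1$. Its real points form a null set. Outside this set, each $a$ has at most one preimage, and there some $g_c'$ is nonzero. A local inverse of that $g_c$ serves as $F$ in (b).

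Now consider linear splines, which are polygons with $L+1$ free vertices, up to translation. Let $D\ge3$. For almost all vertices, any four are affinely independent. The complex lines through nonadjacent edges are then disjoint. The lines through adjacent edges meet only at their common vertex, with the same parameter value and independent directions. So (b) holds with affine functions $F$. If $D=2$, for almost all vertices the first and third lines are not parallel, and $g^{(1)}(t)=g^{(3)}(t)$ has no solution. These lines then meet at different parameter values, and (b) fails.\qed

\section{Proof of Theorem~\ref{thm:const}}
\emph{Lower bound.} Let $(t,t')$ attain $v$, let $\deg P\le k$, and put $w(y)=y-P(g(y))$. If $t\ne t'$, then $w(t)-w(t')=t-t'$. If $t=t'$, then $w'(t)=1$. We have $\deg w\le k\ell$. By~\eqref{eq:bern}, and Cauchy's estimate on a small circle in the second case,
\[
e_k\ge c_\epsilon\,e^{-k\ell(v+\epsilon)}\qquad\text{for every }\epsilon>0.
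\]
Insert this in~\eqref{eq:ek} and let $\epsilon\to0$.

\emph{Upper bound.} Since $\cE_m\le1$, we may assume that $v>0$. Use the notation of Appendix~\ref{app:alg} with $L=1$. Let $a_1,\dots,a_h$ be the distinct points $g(t)$ for which $\delta g(t,t')=0$ for some $t'$.

At any other point $a$, the polynomial $p_{a,1}$ has degree at most one. So $\mathcal B=\bar{\mathcal A}+\fm_a\mathcal B$, and by Nakayama's lemma $a$ is outside the support of $\mathcal M$. By the Nullstellensatz, a power of $\fm_{a_1}\cdots\fm_{a_h}$ annihilates $\mathcal M$. Consequently, for a power $p$ of $\prod_ip_{a_i,1}$,
\begin{equation}\label{eq:cond}
p\,\C[t]\subseteq\bar{\mathcal A}.
\end{equation}

Factor $p=p_{\rm in}p_{\rm out}$, where $p_{\rm in}$ collects the roots with $V<v$. By the definition of $v$, each $a_i$ has at most one preimage with $V<v$, and $g'\ne0$ there. So $g$ has a local holomorphic left inverse at each such preimage. Choose a polynomial $P_*$ that agrees with these inverses to high order at the corresponding points $a_i$. Then
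\[
t-P_*(g(t))=p_{\rm in}(t)\,w_*(t)
\]
for some polynomial $w_*$.

The function $w_*/p_{\rm out}$ is holomorphic in the ellipse $\{V<v\}$. By Bernstein's approximation theorem~\cite{devore}, for $0<\epsilon<\min\{v,1\}$ and every $k$, some polynomial $w$ of degree at most $k\ell$ approximates it on $I$ within $C_\epsilon e^{-k\ell(v-\epsilon)}$. Therefore
\begin{equation}\label{eq:approx}
\sup_I|t-P_*\circ g-pw|\le C_\epsilon\,e^{-k\ell(v-\epsilon)}.
\end{equation}

We now write $pw$ as a polynomial in $g$ with controlled norm. Say $\deg g_1=\ell$. Repeated division by $g_1$ gives
\[
w(t)=\sum_{i<\ell}t^i\,w_i(g_1(t)),\qquad\deg w_i\le k .
\]
For $\zeta$ on a fixed large circle, $g_1(t)=\zeta$ has $\ell$ distinct roots. At these roots $|w|\le C^k$, by~\eqref{eq:bern}. Solving the Vandermonde system gives $|w_i(\zeta)|\le C^k$, so the coefficients of $w_i$ are at most $C^k$. By~\eqref{eq:cond}, $t^ip(t)=U_i(g(t))$ for fixed polynomials $U_i$. Let $P$ be the real part of
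\[
P_*(\theta)+\sum_{i<\ell}U_i(\theta)\,w_i(\theta_1).
\]
Then $\sup_I|y-P\circ g|$ obeys the bound in~\eqref{eq:approx}. Also $\deg P\le k+C$ and $\|P\|\le C^k\sqrt{k!}$.

Take $k=\lfloor(1-\epsilon)\log n/\log\log n\rfloor$. Then $\|P\|/\sqrt n\le n^{-\epsilon/2+o(1)}$, and hence
\[
\omega(n)\le\exp\Big\{-\big((1-\epsilon)\ell(v-\epsilon)+o(1)\big)\frac{\log n}{\log\log n}\Big\}.
\]
Apply~\eqref{eq:upper} with $n_0=m^{1-\epsilon}$. Its second term is at most $m^{-\epsilon\kappa+o(1)}$, which is negligible. Letting $\epsilon\to0$ completes the proof.\qed

\end{document}
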